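# Doubling at the Boundary: An LP-Based Additive Approximation for Minimum Degree k-Connected Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum degree k-connected subgraph problem: given a simple k-vertex-connected graph, find a k-vertex-connected spanning subgraph whose maximum degree is as small as possible. Let $\Delta^*$ be the optimum.

We give a polynomial time algorithm that achieves maximum degree $\Delta^*+O(2^k\log 2k)$. Earlier guarantees for vertex connectivity multiplied $\Delta^*$ by at least two. We also show that the exponential term is necessary: for every fixed $k\ge4$, it is NP-hard to achieve an additive error smaller than $2^{k-4}$. The algorithm extends to digraphs. With edge costs, it gives a cost guarantee if the degrees may also grow by a factor $1/(1-\varepsilon)$.

## 1 Introduction

A spanning tree of small maximum degree spreads the load of a network evenly, but it may not survive the failure of even one node. The standard way to protect against $k-1$ node failures is to ask for a *k-connected* network: one with more than $k$ vertices that stays connected when any $k-1$ vertices are deleted. In the minimum degree k-connected subgraph problem we are given a simple graph $G=(V,E)$ and an integer $1\le k<|V|$. We look for a k-connected spanning subgraph of least maximum degree, and we denote this degree by $\Delta^*$.

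For $k=1$ this is the minimum degree spanning tree problem. For $k=2$ it contains the Hamiltonian cycle problem, so some error must be allowed. For spanning trees the error is *additive*: it depends on neither $\Delta^*$ nor $n=|V|$. We show that an additive error is possible for every $k$, and we determine the best such error up to a factor $O(\log k)$, assuming P $\ne$ NP.

### 1.1 Previous Work

Fürer and Raghavachari [9] find a spanning tree of degree $\Delta^*+1$. Ravi and Singh [14] obtained an additive guarantee for minimum cost spanning trees, with error equal to the number of distinct costs in such a tree. They test feasibility with a linear program and work through a laminar decomposition of the instance. Goemans [10] reduced the error to two, and Singh and Lau [15] reduced it to one.

Additive guarantees are also known for edge connectivity. Lau and Singh [12] achieve error $O(k)$ for k-edge-connected subgraphs. Bansal, Khandekar and Nagarajan [1] achieve error two for arborescences without costs, and give a trade-off between cost and degree for rooted arc connectivity.

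For vertex connectivity the known guarantees are multiplicative. Feder, Motwani and Zhu [6] obtained a factor $O(k\log n)$, and Nutov [13] obtained a factor $O(2^k)$. For the rooted problem in digraphs, Fukunaga, Nutov and Ravi [8] achieve twice the optimal cost and degree $2B_v+O(k)$, where $B_v$ is the bound at $v$. They derive guarantees for k-connected subgraphs from this. Ene and Vakilian [5] obtained constant factors for both cost and degree when $n$ is large compared with $k$. We know of no earlier additive guarantee, even for $k=2$.

### 1.2 Our Work and Contributions

Throughout, let
$$\lambda=\lceil\log_2k\rceil,\qquad \beta_k=(4\lambda+15)2^k,\qquad \gamma_k=(4\lambda+17)2^k .$$
Our algorithms run in polynomial time even when $k$ is part of the input, and they allow a separate bound at each vertex.

**Theorem 1.** *There is a polynomial time algorithm which, given a simple graph $G$, an integer $1\le k<|V|$ and degree bounds $B_v$, either shows that no k-connected spanning subgraph meets the bounds, or returns one in which every vertex $v$ has degree at most $B_v+\gamma_k$. In particular, maximum degree $\Delta^*+\gamma_k$ can be achieved in polynomial time.*

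The error in [14] depended on a parameter that later work removed. Here the dependence on $k$ is inherent, and it is exponentially worse than for edge connectivity.

**Theorem 2.** *For every fixed $k\ge4$, given a simple k-connected graph and an integer $\Delta$, it is NP-hard to distinguish $\Delta^*\le\Delta$ from $\Delta^*\ge\Delta+2^{k-4}$.*

The algorithm also handles costs and directions. A digraph is k-connected if it has more than $k$ vertices and stays strongly connected when any $k-1$ vertices are deleted.

**Theorem 3.** *Theorem 1 also holds for simple digraphs with separate bounds on in-degrees and out-degrees. In either setting, suppose we are also given non-negative costs, a rational $\varepsilon\in(0,\frac12]$, and a polynomial time $\rho$-approximation for the minimum cost k-connected spanning subgraph without degree bounds. Then in polynomial time we can either show that the bounds are infeasible, or find a k-connected spanning subgraph with degrees at most $B_v/(1-\varepsilon)+\gamma_k$ and cost at most $(2/\varepsilon+\rho)\,\mathrm{OPT}$. Here $\mathrm{OPT}$ is the least cost of a solution that meets the bounds.*

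One may take $\rho=6$ for undirected graphs with $n\ge k^3(k-1)+k$ [2]. A recent preprint [3] gives $\rho=O(1)$ for all $n$ and $k$, in graphs and in digraphs. We do not obtain a constant cost ratio together with a purely additive degree error.

The rounding rules we use are those of [1]. The biset formulation comes from [7,8], and the reduction to a rooted problem follows [11,8]. The new ingredients are these.

- We represent an extreme point of the linear program by an auxiliary graph whose edges are the fractional variables. This graph has no bridge, and its cycle space has dimension at most the number of remaining degree constraints (Section 2).
- We group the tight cuts into levels by the number of degree-constrained vertices they contain, counting those in the separator. The number of fractional arcs roughly doubles, at worst, from one level to the next (Section 3). Since a separator has fewer than $k$ vertices, the levels from $k$ upward can be bounded directly (Section 4). This gives Theorems 1 and 3 (Section 5).
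- We show that the doubling can really occur. A binary tree of separators forces $2^{k-3}$ choices to agree, and this gives Theorem 2 (Section 6).

## 2 Structure of k-Connected Subgraphs

In this section we set up a rooted version of the problem and describe the extreme points of its relaxation.

### 2.1 The Rooted Problem

A *biset* is a pair $X=(X^\circ,X^+)$ with $\emptyset\ne X^\circ\subseteq X^+\subseteq V$. We call $X^\circ$ its *inner set* and $\Gamma(X)=X^+\setminus X^\circ$ its *boundary*. An arc $uv$ *enters* $X$ if $v\in X^\circ$ and $u\notin X^+$. An undirected edge enters $X$ if one of its two orientations does. We write $\delta_F(X)$ for the members of $F$ that enter $X$, and $\mathrm{out}_F(v)$ for the arcs of $F$ with tail $v$.

Fix any set $R$ of $k$ vertices, and add a new vertex $s$ with one arc to each vertex of $R$. A set $J$ of arcs on $V$ is *rooted* if, together with these $k$ arcs, it contains $k$ internally disjoint paths from $s$ to each $v\in V$. By Menger's theorem this holds if and only if, for every biset $X$,
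$$|\delta_J(X)|\ \ge\ f(X):=k-|\Gamma(X)|-|R\cap X^\circ| .$$

### 2.2 LP Relaxation

We use the following relaxation, with $c=0$ if no costs are given.
$$
\begin{aligned}
\min\ \ & c(x)\\
\text{s.t.}\ \ & x(\delta_E(X))\ge k-|\Gamma(X)| &&\text{for all bisets } X \text{ with } X^+\ne V,\\
& \textstyle\sum_{e\ni v}x_e\le B_v &&\text{for all } v\in V,\\
& 0\le x\le1 .
\end{aligned}\tag{1}
$$
For digraphs there are two degree constraints at each vertex. If (1) is infeasible, then so are the bounds.

While rounding, we keep a set $J$ of chosen arcs, a set $A$ of undecided arcs, and a set $W$ of vertices whose out-degree is still constrained. For a fixed $\varepsilon\in[0,\frac12]$, the residual program $LP(A,J,W)$ is
$$
\begin{aligned}
\min\ \ & c(z)\\
\text{s.t.}\ \ & z(\delta_A(X))\ge f(X)-|\delta_J(X)| &&\text{for all bisets } X,\\
& z(\mathrm{out}_A(v))\le B_v-(1-\varepsilon)|\mathrm{out}_J(v)| &&\text{for all } v\in W,\\
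& 0\le z\le1 .
\end{aligned}
$$
The biset constraints of both programs can be separated by maximum flow computations with unit vertex capacities. Optimal extreme points can therefore be found in polynomial time.

We call the vertices of $W$ *hubs*. An arc of $A$ whose tail is a hub is a *hub arc*. An extreme point $z$ of $LP(A,J,W)$ is *stalled* if

- $A\ne\emptyset$ and $0<z_a<1-\varepsilon$ for every $a\in A$, and
- $z_a<\varepsilon$ for every $a\in A$ that is not a hub arc.

For Theorem 1 it is enough to take $\varepsilon=0$. In that case every arc of a stalled point is a hub arc. From here to the end of Section 4 we fix a stalled extreme point $z$.

### 2.3 Laminar Structure of an Extreme Point

Write $X\sqsubseteq Y$ if $X^\circ\subseteq Y^\circ$ and $X^+\subseteq Y^+$. A family of bisets is *laminar* if any two members are comparable or have disjoint inner sets. A biset is *tight* if $z$ satisfies its constraint with equality. Let $\chi(X)\in\{0,1\}^A$ be the incidence vector of $\delta_A(X)$. The next lemma is standard (see [8]), and we include a proof for completeness.

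**Lemma 1.** *There is a laminar family $\mathcal L$ of tight bisets, with linearly independent vectors $\chi(X)$, such that $|\mathcal L|\ge|A|-|W|$. Every $X\in\mathcal L$ has $|\Gamma(X)|\le k-1$.*

*Proof.* Let $X$ and $Y$ be tight with $X^\circ\cap Y^\circ\ne\emptyset$, and define $X\cap Y$ and $X\cup Y$ componentwise. The function $f$ is modular, and every arc enters at least as many of $X,Y$ as of $X\cap Y,X\cup Y$. Hence $X\cap Y$ and $X\cup Y$ are tight. Since $z>0$, we also get
$$\chi(X)+\chi(Y)=\chi(X\cap Y)+\chi(X\cup Y).$$

Take any vector $\sum y_X\chi(X)$, with $y\ge0$, in the cone generated by the tight bisets. Among its representations with the same value of $\sum y_X$, choose one that maximizes $\sum y_X(|X^\circ|+|X^+|)^2$. Its support is laminar, since otherwise the identity above would improve it.

The cone is thus a finite union of cones generated by laminar families, and one of these has the same dimension as the whole cone. This dimension is at least $|A|-|W|$, because $z$ is an extreme point with $0<z<1$. Let $\mathcal L$ be a maximal independent subfamily of that laminar family.

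Finally, every $X\in\mathcal L$ has $\chi(X)\neq0$, so $k-|\Gamma(X)|\ge z(\delta_A(X))>0$. □

### 2.4 The Auxiliary Graph

Add to $\mathcal L$ the biset $\top=(V,V)$, which no arc enters. We call the members of $\mathcal L\cup\{\top\}$ *nodes*. They form a tree under $\sqsubseteq$, with $\top$ at the top.

For an arc $a=uv\in A$, the nodes whose inner set contains $v$ form a path up to $\top$. Let $g(a)$ be the lowest node of this path. Let $\ell(a)$ be the lowest node $X$ of the path with $u\in X^+$. Then $a$ enters exactly the nodes from $g(a)$ up to, but not including, $\ell(a)$.

The *auxiliary graph* $Q$ is the multigraph on the nodes in which each arc $a\in A$ is an edge directed from $g(a)$ to $\ell(a)$. Every edge is a loop or goes from a node to a proper ancestor. We ignore directions when speaking of components, bridges and degrees in $Q$, and a loop contributes two to the degree. Put $\mu=|A|-|\mathcal L|$.

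**Lemma 2.** *For every set of nodes, the $z$-value of the edges of $Q$ leaving it minus that of the edges coming into it is an integer. The graph $Q$ is connected and has no bridge. Moreover $1\le\mu\le|W|$, every node has degree at least two, and*
$$\sum_X(\deg_Q X-2)=2\mu-2. \tag{2}$$

*Proof.* Let $\partial(X)$ be the incidence vector of the edges leaving $X$ in $Q$ minus that of the edges coming into $X$. The sum of $\partial$ over $X$ and all its descendants is $\chi(X)$. Therefore
$$\partial(X)=\chi(X)-\sum_{C\text{ child of }X}\chi(C).$$
By tightness, $z\cdot\partial(X)$ is an integer. Summing over a set of nodes gives the first claim. As every $z_a$ is fractional, there is no bridge.

The same formula shows that the vectors $\partial(X)$, $X\in\mathcal L$, are independent. So the incidence matrix of $Q$ has rank one less than the number of nodes, and $Q$ is connected. A connected bridgeless graph with at least one edge contains a cycle and has minimum degree at least two. Hence $\mu\ge1$. Lemma 1 gives $\mu\le|W|$, and (2) follows by summing degrees. □

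Note that at most $\mu$ edges can be deleted from $Q$ while keeping it connected.

## 3 Counting Arcs Level by Level

We want to show that a stalled point has few hub arcs. We first limit the influence of the other arcs. A set of nodes is *closed* if it contains all descendants of its members.

**Lemma 3.** *At most $3\mu$ edges of $Q$ that are not hub arcs leave any closed set $\mathcal D$.*

*Proof.* Let $a$ be such an edge, so that $z_a<\varepsilon$. Suppose an end of $a$ has degree two, and let $a'$ be the other edge at that end. If both edges point toward this node, or both point away, then Lemma 2 gives $z_a+z_{a'}=1$. This contradicts $z_{a'}<1-\varepsilon$. So the two edges form a directed path, and Lemma 2 gives $z_{a'}=z_a$.

Repeating this in both directions, we find that $a$ lies on a directed path whose inner nodes have degree two and whose two ends have degree at least three. Any two such paths are equal or edge-disjoint. Each leaves $\mathcal D$ at most once, since it only moves upward. By (2), the degrees that are at least three sum to less than $6\mu$, so there are at most $3\mu$ such paths. □

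The *level* of a node $X$ is $h(X)=|X^+\cap W|$. Levels do not decrease up the tree. For $j\ge1$, let

- $A_j$ be the set of hub arcs $a$ with $h(\ell(a))\ge j$, and
- $I_j$ be the set of hub arcs that enter some node of level at least $j$.

The tail of a hub arc $a$ lies in $\ell(a)^+$, so $A_1$ is the set of all hub arcs. This tail does not lie in $X^+$ for any node $X$ that $a$ enters, so $h(\ell(a))>h(X)$ for every such $X$. Hence $I_j\subseteq A_{j+1}\subseteq A_j$.

**Lemma 4.** *For every $j\ge1$ we have $|A_j|\le2|I_j|+5\mu$.*

*Proof.* Let $\mathcal D$ be the closed set of nodes of level less than $j$. Call the non-loop edges of $A_j\setminus I_j$ *short*. A short arc $a$ enters only nodes of $\mathcal D$, while $\ell(a)\notin\mathcal D$. Thus it starts in $\mathcal D$ and ends at the parent of a maximal node of $\mathcal D$.

For a component $P$ of $Q[\mathcal D]$, let $d_P$ be the number of short edges that start in $P$. Edges of $Q$ join comparable nodes, so $P$ lies in the subtree of a single maximal node of $\mathcal D$. *All $d_P$ short edges from $P$ therefore end at the same node.*

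It follows that $Q$ stays connected if we delete all loops and, for each $P$ with $d_P\ge2$, all but one of its short edges. This deletes at most $\mu$ edges. Since $d_P\le2(d_P-1)$ when $d_P\ge2$, the loops and the short edges of these components number at most $2\mu$ in total.

Now let $d_P=1$. Since $Q$ has no bridge, a second edge has exactly one end in $P$. As $\mathcal D$ is closed and $P$ is a component of $Q[\mathcal D]$, this edge starts in $P$ and ends outside $\mathcal D$. If it is a hub arc, then it lies in $A_j$ and is not short, so it lies in $I_j$. Otherwise it is counted by Lemma 3. Hence at most $|I_j|+3\mu$ components have $d_P=1$.

Together these bounds give $|A_j\setminus I_j|\le|I_j|+5\mu$. □

**Corollary 1.** *The number of hub arcs is at most $2^k(|I_k|+5\mu)$.*

*Proof.* By Lemma 4,
$$|A_j|+5\mu\le2(|I_j|+5\mu)\le2(|A_{j+1}|+5\mu).$$
Apply both inequalities for $j=1,\dots,k-1$, and the first one for $j=k$. □

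## 4 A Refined Count for the High Levels

It remains to bound $|I_k|$. Call a node *high* if its level is at least $k$, and put $i(X)=|X^\circ\cap W|$. Boundaries have at most $k-1$ vertices, so
$$i(X)\le h(X)\le i(X)+k-1. \tag{3}$$
In particular, every high node has a hub in its inner set. This is useful because incomparable nodes have disjoint inner sets, whereas one hub can lie in the boundaries of many incomparable nodes.

Call a node *fresh* if it has a high child of strictly smaller level.

**Lemma 5.** *There are at most $(2\lambda+4)|W|$ fresh nodes.*

*Proof.* We partition the high nodes into vertical paths of the tree and count the distinct levels on each path.

First fix $t\in\{0,\dots,\lambda-1\}$, and consider the high nodes with $2^t\le i(X)<2^{t+1}$. The maximal ones have disjoint inner sets, so there are at most $|W|/2^t$ of them. Any two of these nodes below the same maximal node $Y$ are comparable, since otherwise $i(Y)\ge2^{t+1}$. As $i$ and $h$ are monotone, they form a vertical path. By (3), the levels on this path lie in $[k,\,k+2^{t+1}-2]$. So the number of distinct levels, summed over the paths for this $t$, is at most $2|W|$.

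The remaining high nodes have $i(X)\ge2^\lambda\ge k$. If there are any, they form a subtree containing $\top$, with at most $|W|/k$ leaves. Partition this subtree into vertical paths, each of which starts at a leaf or a branching node and continues upward until just before the next branching node. There are at most $2|W|/k$ paths. By (3), a path with bottom $X$ and top $Y$ carries at most $i(Y)-i(X)+k$ distinct levels. The sets $Y^\circ\setminus X^\circ$ of different paths are disjoint. So these paths contribute at most $|W|+2|W|$.

The total over all paths is at most $(2\lambda+3)|W|$. A fresh node with only one high child is the lowest node of its level on its path, so this total bounds the number of such nodes.

Finally, there are at most $|W|$ minimal high nodes. Hence at most $|W|$ nodes have two or more high children. □

**Theorem 4.** *If $LP(A,J,W)$ has a stalled extreme point, then some $v\in W$ satisfies $|\mathrm{out}_A(v)|\le\beta_k$.*

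*Proof.* Let $a\in I_k$. The highest node that $a$ enters is a high child of $\ell(a)$ with smaller level, so $\ell(a)$ is fresh. Thus $|I_k|$ is at most the sum of the degrees of the fresh nodes. By Lemmas 2 and 5,
$$|I_k|\le2(2\lambda+4)|W|+2\mu\le(4\lambda+10)|W|.$$
Corollary 1 now bounds the number of hub arcs by $(4\lambda+15)2^k|W|=\beta_k|W|$. Since $|W|\ge\mu\ge1$, the claim follows by averaging. □

## 5 Rounding Using the Refined Count

We first solve the rooted problem. The input is a set $A_0$ of arcs on $V$ such that $LP(A_0,\emptyset,V)$ is feasible.

**Algorithm Round-Rooted**

1. Set $A=A_0$, $J=\emptyset$ and $W=V$.
2. While $A\ne\emptyset$, compute an optimal extreme point $z$ of $LP(A,J,W)$ and perform the first of the following operations that applies.
   - (a) Delete from $A$ an arc with $z_a=0$.
   - (b) Move from $A$ to $J$ an arc with $z_a\ge1-\varepsilon$.
   - (c) Move from $A$ to $J$ an arc with $z_a\ge\varepsilon$ whose tail is not in $W$.
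   - (d) Delete from $W$ a vertex $v$ with $|\mathrm{out}_A(v)|\le\beta_k$.
3. For each $v\in V$ in turn, find $k$ internally disjoint paths from $s$ to $v$, and delete from $J$ the arcs with head $v$ that these paths do not use. Return $J$.

**Theorem 5.** *Round-Rooted runs in polynomial time and returns a rooted set $J$. Every vertex $v$ has in-degree at most $k$ and out-degree at most $B_v/(1-\varepsilon)+\beta_k$ in $J$. If $\varepsilon>0$, then $c(J)$ is at most $1/\varepsilon$ times the optimum of $LP(A_0,\emptyset,V)$.*

*Proof.* If none of (a), (b) and (c) applies, then $z$ is stalled, and (d) applies by Theorem 4. So there are at most $|A_0|+|V|$ iterations. After each operation, the restriction of $z$ to the remaining arcs is feasible for the new program. When $A=\emptyset$, feasibility implies that $J$ is rooted.

As long as $v\in W$, feasibility gives $(1-\varepsilon)|\mathrm{out}_J(v)|\le B_v$. After $v$ leaves $W$, it gains at most $\beta_k$ further out-arcs.

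An arc $a$ moved to $J$ has $z_a\ge\varepsilon$, because $1-\varepsilon\ge\varepsilon$. So the LP optimum falls by at least $\varepsilon c_a$ in that step, and it never increases. This gives the cost bound.

Step 3 leaves in-degree at most $k$. Processing $v$ does not affect bisets with $v\notin X^\circ$. Bisets with $v\in X^\circ$ remain satisfied because of the $k$ paths that are kept. Hence $J$ stays rooted. □

**Algorithm Round-and-Connect**

1. Solve (1). If it is infeasible, report that the bounds are infeasible.
2. If $G$ is undirected, run Round-Rooted on both orientations of all edges, and let $H$ consist of the edges underlying the returned arcs. If $G$ is directed, run Round-Rooted on $G$ with the out-degree bounds and on the reverse of $G$ with the in-degree bounds. Let $H$ be the union of the two results, taken as arcs of $G$.
3. Let $K=G$ if there are no costs. Otherwise let $K$ be a $\rho$-approximate k-connected spanning subgraph, found without regard to degrees.
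4. For each pair of vertices of $R$ (each ordered pair, if $G$ is directed), add to $H$ a set of $k$ internally disjoint paths of $K$ joining the pair. Return $H$.

*Proof of Theorems 1 and 3.* Take $\varepsilon=0$ when there are no costs. Suppose that (1) is feasible, and let $x$ be an optimal solution. Then $G$ is k-connected, so Steps 3 and 4 can be carried out.

*Feasibility of Step 2.* Give each arc the $x$-value of the edge or arc it comes from. This satisfies the degree constraints, and the constraint of every biset with $X^+\ne V$. If $X^+=V$, then $R\subseteq X^\circ\cup\Gamma(X)$, so $f(X)\le0$. Thus Theorem 5 applies.

*Connectivity.* Let $|S|<k$ and $v\notin S$. One of the $k$ paths from $s$ to $v$ avoids $S$, so $v$ can be reached from $R\setminus S$ in $H-S$. In the directed case, the second run shows that $v$ can also reach $R\setminus S$. By Step 4, any two vertices of $R\setminus S$ can reach each other in $H-S$. So $H$ is k-connected.

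*Degrees.* After Step 2, each degree is at most $B_v/(1-\varepsilon)+\beta_k+k$. At a vertex of $R$, Step 4 adds at most
$$k(k-1)+(k-1)(k-2)=2(k-1)^2 .$$
At any other vertex it adds at most $k(k-1)\le2(k-1)^2$. In the directed case the same bounds hold for in-degrees and out-degrees separately. Since $k+2(k-1)^2\le2\cdot2^k$, the additive term is at most $\gamma_k$.

*Cost.* If $\varepsilon>0$, then Step 2 costs at most $2c(x)/\varepsilon\le2\,\mathrm{OPT}/\varepsilon$. Step 4 costs at most $c(K)\le\rho\,\mathrm{OPT}$.

To obtain maximum degree $\Delta^*+\gamma_k$, use the smallest uniform integer bound for which (1) is feasible. □

## 6 The Exponential Error Is Necessary

We now prove Theorem 2. Fix $k\ge4$, and put $d=k-3$ and $U=2^{d-1}=2^{k-4}$.

### 6.1 A Load Balancing Problem

We start from satisfiability in which each literal occurs at most twice, which is NP-complete [16]. Following the hardness proof for graph balancing [4], we turn a formula into a set of machines and jobs. Each job must be assigned to one of two given machines.

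- Each literal is a machine of capacity $2U$. Each clause $C$ is a machine of capacity $(|C|-1)U$.
- Each variable gives a job of size $2U$, whose machines are its two literals.
- Each occurrence of a literal in a clause gives a job of size $U$, whose machines are that literal and that clause.

**Lemma 6.** *If the formula is satisfiable, then some assignment of the jobs respects all capacities. Otherwise every assignment exceeds some capacity by at least $U$.*

*Proof.* Given a satisfying truth assignment, send each variable job to its false literal. In each clause, send the job of one true literal to that literal, and the other jobs to the clause. All capacities are respected.

Conversely, suppose all capacities are respected. Declare a literal false if it receives its variable job. Each clause must send some job to one of its literals, and that literal is true. Finally, all loads and capacities are multiples of $U$. □

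### 6.2 The Construction

Take $M=k^22^k$ disjoint copies of the load balancing instance. The *hubs* of our graph are the machines of all the copies, together with vertices $u_1,\dots,u_{d+1}$ that are shared by all the copies. The graph also has a *core*, which is the $k$-th power of a long cycle. The core is $2k$-regular and k-connected.

To *tie* a hub to a clique, or to the core, means to add a new vertex adjacent to the hub and to $k-1$ vertices of that clique or of the core. We call the new vertex a *tie*. It has degree $k$, so all its edges belong to every k-connected spanning subgraph.

For each job of size $2^t$, where $t\in\{d-1,d\}$, with machines $p$ and $q$, we build the following *gadget*.

1. Take an ordered complete binary tree of height $t$, with leaves at height $0$. Replace each tree node $x$ by a clique $K_x$ on $2k^2$ vertices.
2. If $x$ has height $j$, join $K_x$ to the clique of its parent by a matching of size $d-j$. If $x$ is the root, this matching goes to the core. Tie each of $p,q,u_1,\dots,u_j$ to $K_x$.
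3. Assign the hub $u_j$ to the gap between two consecutive leaves, where $j$ is the height of their lowest common ancestor. Assign $u_{t+1}$ to the gap before the first leaf and to the gap after the last leaf.
4. For each leaf $x$, add two vertices, its *left port* and its *right port*, each adjacent to $k-1$ vertices of $K_x$. Join the left port to $q$ and to the hub of the gap on the left of $x$. Join the right port to $p$ and to the hub of the gap on the right of $x$.

An edge between a port and a hub is a *port edge*. It is a *gap edge* if the hub is some $u_j$.

A gadget has two *pure states*. In the first, every left port keeps only its gap edge and every right port keeps only its edge to $p$, among their port edges. In the second, every right port keeps only its gap edge and every left port keeps only its edge to $q$. A pure state thus puts $2^t$ port edges on one machine of the job and none on the other. Both states keep exactly one edge at each inner gap, and exactly one at the two outer gaps together. So they keep the same number of port edges at each $u_j$.

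Let $b(u_j)$ be the number of port edges kept at $u_j$ when all gadgets are in pure states. For a machine $w$, let $b(w)$ be its capacity. Let $\tau(w)$ be the number of ties created so far at the hub $w$, and put
$$\Delta=\max\Bigl\{2k^2,\ \max_w\bigl(b(w)+\tau(w)+k\bigr)\Bigr\}.$$
Tie each hub $w$ to the core $\Delta-b(w)-\tau(w)\ge k$ times. In every k-connected spanning subgraph $H$ we then have
$$\deg_H(w)=\Delta-b(w)+(\text{number of port edges of }H\text{ at }w). \tag{4}$$

We choose all attachments so that each vertex of a clique or of the core has at most one edge leaving that clique or the core. A clique needs at most $(k+1)(k-1)+3k\le2k^2$ attachment vertices, and we make the core as long as necessary. The graph is simple and has polynomial size. Every vertex other than a hub has degree at most $\Delta$.

**Lemma 7.** *Put each gadget in either pure state, and keep all edges that are not port edges. The resulting spanning subgraph is k-connected.*

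*Proof.* Delete a set $S$ of fewer than $k$ vertices. What remains of the core is non-empty and connected. Each surviving hub reaches it, since it has $k$ disjoint routes through its ties to the core.

We treat the cliques from the root down. Let $x$ have height $j$, and suppose by symmetry that its gadget keeps the gap edges of the left ports. The following paths from $K_x$ are pairwise vertex-disjoint:

- the $d-j$ matching edges to the parent clique or the core;
- the $j+2$ paths through ties to $p,q,u_1,\dots,u_j$;
- one path down through the cliques to the leftmost leaf below $x$, and through its left port to a hub $u_i$ with $i>j$.

The last path exists because every matching below $x$ is non-empty. There are $d+3=k$ paths in all, so one avoids $S$. By induction its far end reaches the core, and hence so does all of $K_x\setminus S$.

Finally, each tie and each port has $k$ neighbors among the hubs, the cliques and the core. One of these neighbors survives. □

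**Lemma 8.** *Let $H$ be a k-connected spanning subgraph of maximum degree less than $\Delta+U$. Then there is a copy of the instance in which $H$ contains the port edges of a pure state of every gadget.*

*Proof.* The two *outer edges* of a tree node $x$ are the gap edge at the left port of its leftmost leaf and the gap edge at the right port of its rightmost leaf. Let $e(x)$ be the number of them that lie in $H$.

Let $x$ have height $j$. Delete $p,q,u_1,\dots,u_j$ and the upper ends of the $d-j$ matching edges above $K_x$. These are $k-1$ vertices. The cliques, ties and ports of the subtree of $x$ are now joined to the rest of the graph only by the outer edges of $x$. Hence $e(x)\ge1$.

The port edges at $u_{j+1},\dots,u_{d+1}$ are exactly the outer edges of the tree nodes of height $j$, each counted once. In pure states every node has $e(x)=1$, so $\sum_{i>j}b(u_i)$ equals the number of nodes of height $j$. By (4),
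$$\sum_{x\text{ of height }j}(e(x)-1)=\sum_{i>j}\bigl(\deg_H(u_i)-\Delta\bigr)<(d+1)U .$$
Summing over $j=0,\dots,d$, fewer than $(d+1)^2U<M$ nodes have $e(x)=2$. So in some copy every node has $e(x)=1$.

Consider a gadget of this copy. Each leaf keeps exactly one of its two gap edges. If $x$ has children $y$ and $y'$, then the number of edges of $H$ at the gap between their subtrees is $e(y)+e(y')-e(x)=1$. So any two consecutive leaves keep their gap edges on the same side, and hence all leaves do. Each port on the other side needs degree $k$, so it keeps its edge to a machine. These edges form a pure state. □

*Proof of Theorem 2.* The graph is k-connected by Lemma 7.

If the formula is satisfiable, choose the pure states in every copy according to an assignment that respects the capacities. By Lemma 7 and (4), $\Delta^*\le\Delta$.

Conversely, suppose $\Delta^*<\Delta+U$. Lemma 8 gives an assignment of the jobs of one copy. By (4), it exceeds no capacity by $U$ or more. By Lemma 6, the formula is satisfiable. □

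The construction also gives an unconditional lower bound for the relaxation (1). Apply it to a single job of size $2U$ with two machines of capacity $U$. The average of the two solutions that put all gadgets in the same pure state is feasible for (1) with all bounds equal to $\Delta$. By Lemma 8 and (4), every k-connected spanning subgraph has a vertex of degree at least $\Delta+2^{k-4}$. For $k\ge4$, the additive integrality gap of (1) therefore lies between $2^{k-4}$ and $\gamma_k$.
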